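# An Exact Remedy for the Negative Penalty of the Cauchy Combination Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy combination test (CCT) has an exact null distribution for independent and for identical $p$-values, but one $p$-value near one can cancel any amount of evidence. The positive Cauchy combination test (PCCT) of Ouyang et al. (2024) removes this negative penalty at the cost of exactness. We ask whether large $p$-values can be deprived of their veto while exactness is kept, and show that they can. We replace each $p$-value by a short interval, sweep the intervals towards zero until they no longer overlap, and average the Cauchy transformation over their union. The resulting combined $p$-value is continuous and monotone. It is exactly uniform for any number of tests, any weights and any rotation-invariant dependence, a class on which the PCCT needs a logarithmic correction. It never exceeds $e/(e-1)\approx1.582$ times the smaller of the Simes and CCT $p$-values. No method that is valid on this class has a smaller constant, and we determine the whole optimal trade-off between the two tests. The same critical value is asymptotically exact under pairwise tail independence and under weak dependence.

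## 1 Introduction

Many studies address one question through many tests. In genetics, for example, a region is declared relevant by pooling the evidence from all of its variants. Often only the individual $p$-values are available and their dependence is unknown. A useful combination method should then have a critical value that does not depend on these details.

Let $p_1,\ldots,p_K\in(0,1)$ be $p$-values that are uniform under the global null hypothesis, with positive weights $w_1,\ldots,w_K$ summing to one. Write $p_{(1)}\le\cdots\le p_{(K)}$ for the ordered values, $w_{(i)}$ for the weight of $p_{(i)}$, and $W_j=w_{(1)}+\cdots+w_{(j)}$. Three established combinations are the Simes (1986) $p$-value, the harmonic mean $p$-value of Wilson (2019), and the CCT $p$-value of Liu and Xie (2020):
$$
M_{\rm S}=\min_j\frac{p_{(j)}}{W_j},\qquad M_{-1}=\Big(\sum_i\frac{w_i}{p_i}\Big)^{-1},\qquad M_{\tan}=\frac1\pi\operatorname{arccot}T_{\rm CCT},
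$$
where $T_{\rm CCT}=\sum_iw_i\cot(\pi p_i)$ and arccot takes values in $(0,\pi)$.

The CCT accumulates moderate evidence over many tests, and $M_{\tan}$ is exactly uniform both for independent and for identical $p$-values. Its weakness is that $\cot(\pi p)\to-\infty$ as $p\to1$. Ouyang et al. (2024) call this the negative penalty. In their neuroticism data the Bonferroni method finds ten significant chromosomes and the CCT finds none. They propose instead
$$
T_{\rm PCCT}=\sum_iw_i\cot(\pi p_i/2),\qquad M_{\rm ptan}=\frac2\pi\operatorname{arccot}T_{\rm PCCT}.
$$
The penalty disappears, but so does exactness. For $1000$ independent tests they report size $0.089$ at nominal level $0.05$. They therefore derive two corrected thresholds, one for weak dependence and one, asymptotic to $\alpha/\log K$, for arbitrary dependence.

Other repairs lose exactness too. Truncated and half-Cauchy transformations (Fang et al., 2023; Gui et al., 2025; Liu et al., 2025) have different null laws under independence and under perfect dependence. So do the Lévy and other non-Cauchy stable combination tests (Wilson, 2021; Ling and Rho, 2022). Chen (2022) doubles the smaller of the CCT and minimum-$p$ $p$-values, which is conservative. The calibration results of Chakraborty et al. (2025) cover broad dependence, but only as the level tends to zero.

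The closest result is due to Chen et al. (2023, Theorem 1). Among generalized means, only the CCT has the same null law under independence and perfect dependence for all $K$. Among order-statistic methods, only the Simes test does. The Simes test has no negative penalty, but it can miss dense signals that the CCT detects. We know of no earlier method with this exactness that has the strengths of both.

This raises the question studied here. *Can large $p$-values be prevented from vetoing the CCT without losing its exact null distribution, and how much of the CCT must be given up?*

Our answer has three parts.

1. We construct combined $p$-values $P_\lambda$, $0<\lambda<1$, that run from the CCT to the Simes test. Each is monotone and exactly uniform under every rotation-invariant dependence structure.
2. We prove that $P_\lambda$ is bounded by fixed multiples of both $M_{\rm S}$ and $M_{\tan}$, and that these multiples are jointly optimal.
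3. We show that $P_\lambda$ needs no recalibration under pairwise tail independence as the level tends to zero, or under weak dependence as $K\to\infty$.

Section 2 introduces the dependence class and examines the PCCT on it. Section 3 constructs the test, and Section 4 gives its properties. Section 5 contains numerical values and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 The Connection between the CCT and Simes Statistics

The CCT and the Simes test are exact for a common reason, which appears when $p$-values are viewed as points on a circle. Let $\langle x\rangle$ denote the fractional part of $x$.

**Assumption 1** (rotation invariance). For every real $u$, the vector $(\langle p_1+u\rangle,\ldots,\langle p_K+u\rangle)$ has the same law as $(p_1,\ldots,p_K)$.

This holds for independent uniform $p$-values, for identical ones, for independent blocks of identical ones, and for all mixtures of these. It also holds in the model of Pillai and Meng (2016), which inspired the CCT. There $\cot(\pi p_i)=X_i/Y_i$, where $X$ and $Y$ are independent $N(0,\Sigma)$ vectors with an arbitrary correlation matrix $\Sigma$. Indeed, the law of $X+{\rm i}Y$ is unchanged by multiplication by a complex number of modulus one.

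Exactness of the CCT under Assumption 1 is the key lemma of Pillai and Meng (2016), a circular form of an identity of Boole (1857). Exactness of the Simes test is a form of the ballot theorem of Takács (1967). The PCCT behaves quite differently.

**Proposition 2.1.** *Let the weights be equal and $c\in(0,1]$. Taking the supremum over all laws satisfying Assumption 1,*
$$
\liminf_{K\to\infty}\ \sup\ {\rm pr}\,(M_{\rm ptan}\le c/\log K)\ge c .
$$

So on a class where the CCT needs no correction, the PCCT asymptotically needs its full arbitrary-dependence threshold $\alpha/\log K$. Its weak-dependence threshold is asymptotic to $1/\log K$ at any fixed level, so the corresponding worst-case size tends to one.

One might instead try to ignore the size of large $p$-values altogether. This leaves only one test.

**Proposition 2.2.** *Let $\alpha<1/3$. Suppose a Borel rejection region $R\subset(0,1)^K$ is symmetric, is closed under decreasing any coordinate, and has probability exactly $\alpha$ under every law satisfying Assumption 1. If moving a coordinate within $(\alpha,1)$ never changes the decision, then $R$ is the equally weighted Simes region $\{M_{\rm S}\le\alpha\}$, up to a Lebesgue null set.*

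Thus any other exact monotone test must let large $p$-values have some influence. The goal is to cap that influence.

Monotonicity is essential here, since it is what keeps a test valid for conservative $p$-values. Any statistic can be calibrated under Assumption 1 by comparing it with its rotations, but the result need not be monotone. For the minimum $p$-value, this calibration gives $0.2$ at $(0.1,0.5,0.5)$ and $0.3$ at the more significant point $(0.1,0.3,0.5)$.

## 3 The Exact Critical Region

Fix $s\in(0,1)$. Attach to each $p_{(i)}$ an interval of length $sw_{(i)}$ that ends at $p_{(i)}$. Starting from the largest $p$-value, push each interval to the left just far enough to avoid overlaps. The right endpoints become
$$
q_K=p_{(K)},\qquad q_i=\min\{p_{(i)},\,q_{i+1}-sw_{(i+1)}\}=\min_{j\ge i}\{p_{(j)}-s(W_j-W_i)\}.\tag{3.1}
$$
The *swept set* $E_s=\bigcup_i[q_i-sw_{(i)},q_i]$ has length $s$. Its leftmost point is $\min_j(p_{(j)}-sW_j)$. Hence it reaches zero exactly when $M_{\rm S}\le s$.

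Define the *swept Cauchy statistic* by $T_s=+\infty$ if $M_{\rm S}\le s$, and otherwise by
$$
T_s=\frac1s\int_{E_s}\cot(\pi y)\,dy=\frac1{\pi s}\sum_{i=1}^K\log\frac{\sin(\pi q_i)}{\sin\{\pi(q_i-sw_{(i)})\}}.\tag{3.2}
$$
Put $T_0=T_{\rm CCT}$.

**Lemma 3.1.** *The statistic $T_s$ depends on the data only through the measure $\sum_iw_i\delta_{p_i}$. It is nonincreasing in each $p_i$ and nondecreasing in $s$. It is a continuous map of $(s,p)\in[0,1)\times(0,1)^K$ into $(-\infty,+\infty]$.*

For $s<\alpha<1$, let $t(s,\alpha)$ be the value of $T_s$ when every $p$-value equals $\alpha$:
$$
t(s,\alpha)=\frac1s\int_{\alpha-s}^{\alpha}\cot(\pi y)\,dy=\frac1{\pi s}\log\frac{\sin(\pi\alpha)}{\sin\{\pi(\alpha-s)\}}.\tag{3.3}
$$

**Theorem 3.1.** *Suppose Assumption 1 holds. For every $K$, all weights and all $0<s<\alpha<1$,*
$$
{\rm pr}(T_s=+\infty)=s,\qquad {\rm pr}\{T_s\ge t(s,\alpha)\}=\alpha .
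$$

Theorem 3.1 gives an exact test whose critical value involves neither $K$ nor the weights. A part $s$ of the level goes to the Simes test, which large $p$-values cannot overrule. The remainder goes to a Cauchy-type statistic, and none of the level is wasted.

The proof joins two classical ideas. The sweep is the rising-sun construction behind the ballot theorem. The integral in (3.2) is the conjugate function of an indicator, whose distribution depends only on the length of the set (Stein and Weiss, 1959). Colzani et al. (2010) refine this to the distribution outside the set. We prove the form we need directly, by the root-counting method of Boole (1857) and Loomis (1946). What is new is that the two ideas combine into a monotone test with the properties below.

To obtain a combined $p$-value, fix $\lambda\in(0,1)$ and take $s=\lambda\alpha$ at level $\alpha$. The resulting tests are nested.

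**Theorem 3.2.** *For each $p\in(0,1)^K$, the equation $T_{\lambda\alpha}=t(\lambda\alpha,\alpha)$ has a unique solution $\alpha=P_\lambda$ in $(0,1)$, and*
$$
P_\lambda\le\alpha\iff T_{\lambda\alpha}\ge t(\lambda\alpha,\alpha).
$$
*The function $P_\lambda$ is continuous and nondecreasing in each $p_i$, and it is exactly uniform under Assumption 1. Moreover, $P_\lambda\to M_{\tan}$ as $\lambda\to0$ and $P_\lambda\to M_{\rm S}$ as $\lambda\to1$.*

With equal weights, every $P_\lambda$ is symmetric and has the independence–comonotonicity balance of Chen et al. (2023). Their two balanced methods are therefore the endpoints of a continuum. After sorting, a test at one level takes $O(K)$ operations, and $P_\lambda$ is found by bisection.

## 4 Properties of the Test Statistics

We first compare $P_\lambda$ with the established methods. Let
$$
\kappa(\lambda)=\frac{\lambda}{-\log(1-\lambda)} .
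$$

**Theorem 4.1.** *For every $K$, all weights and all $p\in(0,1)^K$,*
$$
M_{-1}\le P_\lambda\le\min\Big\{\frac{M_{\rm S}}{\lambda},\ \frac{M_{\tan}}{\kappa(\lambda)}\Big\}.
$$
*In particular, for $\lambda=1-1/e$,*
$$
P_\lambda\le\frac{e}{e-1}\min\{M_{\rm S},M_{\tan}\}.
$$

The upper bound removes the veto. With equal weights, $P_\lambda\le Kp_{(1)}/\lambda$ whatever the other $p$-values are. It also shows that $P_\lambda$ tends to zero under every sequence of alternatives for which either $M_{\rm S}$ or $M_{\tan}$ does. For $\lambda=1-1/e$, it improves uniformly on doubling the smaller of the Bonferroni and CCT $p$-values.

The lower bound shows that every threshold valid for the harmonic mean is valid for $P_\lambda$. This includes the arbitrary-dependence threshold of Vovk and Wang (2020).

The next result shows that the upper bound cannot be improved. Define $c(s,\alpha)\in(0,1)$ by $\cot\{\pi c(s,\alpha)\}=t(s,\alpha)$.

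**Theorem 4.2.** *Let $0<s<\alpha<1$.*

*(i) The test of Theorem 3.1 rejects whenever $M_{\rm S}\le s$ or $M_{\tan}\le c(s,\alpha)$.*

*(ii) Let the weights be equal and $c(s,\alpha)<c<1$. For all large $K$, any test that rejects whenever $Kp_{(1)}\le s$ or $M_{\tan}\le c$ has size greater than $\alpha$ under some law satisfying Assumption 1.*

*(iii) Let the weights be equal and $\lambda\in(0,1)$. Suppose that for every $K$ some combined $p$-value is valid under Assumption 1 and is bounded by $\min\{Kp_{(1)}/\lambda,M_{\tan}/\kappa\}$. Then $\kappa\le\kappa(\lambda)$. In particular, the constant $e/(e-1)$ is optimal.*

Theorem 4.2 gives the exact price of protection against the negative penalty. Guaranteeing the Bonferroni rejections at level $s$ leaves room for the CCT at level $c(s,\alpha)$ and no more. This holds even for tests that are neither monotone nor exact. The swept test attains the bound, and it guarantees the Simes rejections at no further cost.

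Gaussian copulas generally violate Assumption 1, so we also consider the two asymptotic regimes studied by Ouyang et al. (2024). Let $d(p)=\min(p,1-p)$. In both assumptions below, the $p$-values are uniform.

**Assumption 2** (tail independence). For each $i\ne j$, ${\rm pr}\{d(p_i)\le u,\ d(p_j)\le u\}=o(u)$ as $u\to0$.

**Assumption 3** (weak dependence). The sequence $(p_i)_{i\in\mathbb Z}$ is strictly stationary and $\Lambda=\sum_{h\ge1}\rho(h)<\infty$. Here $\rho(h)$ is the maximal correlation between square-integrable functions of $(p_i)_{i\le0}$ and of $(p_i)_{i\ge h}$.

Assumption 2 holds for one- or two-sided $z$-tests whose statistics are pairwise bivariate normal with correlations in $(-1,1)$. Assumption 3 holds for a Gaussian autoregression with coefficient $r\in(-1,1)$, since then $\rho(h)\le|r|^h$ (Kolmogorov and Rozanov, 1960).

**Theorem 4.3.** *Fix $\lambda\in(0,1)$.*

*(i) Under Assumption 2, with $K$ and the weights fixed, ${\rm pr}(P_\lambda\le\alpha)/\alpha\to1$ as $\alpha\to0$.*

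*(ii) Under Assumptions 2 and 3, with equal weights, ${\rm pr}(P_\lambda\le\alpha)\to\alpha$ as $K\to\infty$, for every $\alpha\in(0,1)$.*

The PCCT uses different thresholds in these two regimes, and the second needs a centring that grows with $K$. The swept test uses the single critical value (3.3) in both.

## 5 Numerical Analysis

The values in this section come from the formulas above, not from simulation. Table 1 shows the optimal trade-off at $\alpha=0.05$. Its last row is the CCT level that would remain if $\alpha$ were simply split between the two tests.

**Table 1.** Critical values and guaranteed levels at $\alpha=0.05$.

| $\lambda$ | 0 | 0.1 | 0.25 | 0.5 | $1-1/e$ | 0.9 |
|---|---|---|---|---|---|---|
| Critical value $t(s,\alpha)$ | 6.314 | 6.658 | 7.280 | 8.786 | 10.035 | 16.259 |
| Simes level $s=\lambda\alpha$ | 0 | 0.0050 | 0.0125 | 0.0250 | 0.0316 | 0.0450 |
| CCT level $c(s,\alpha)$ | 0.0500 | 0.0475 | 0.0435 | 0.0361 | 0.0316 | 0.0196 |
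| $\alpha-s$ | 0.0500 | 0.0450 | 0.0375 | 0.0250 | 0.0184 | 0.0050 |

Table 2 gives two examples with equal weights. The first is the one Ouyang et al. (2024) use to illustrate the negative penalty, and it defeats the CCT. The second is a dense signal that defeats the Simes test. The swept test rejects at level $0.05$ in both.

**Table 2.** Combined $p$-values, with $\lambda=1-1/e$.

| Data | $M_{\rm S}$ | $M_{\tan}$ | $P_\lambda$ |
|---|---|---|---|
| $(0.001,\ 0.999)$ | 0.0020 | 0.5 | 0.0025 |
| $p_i=i/5000,\ i\le1000$ | 0.2 | 0.027 | 0.042 |

The choice $\lambda=1-1/e$ treats the two tests equally and is a natural default. A user who wants to stay close to the CCT can take $\lambda=0.1$, which gives up only about five per cent of the CCT level.

## 6 Conclusion

Large $p$-values can be deprived of their veto over the CCT without any loss of exactness. The swept statistic does this monotonically and in closed form, and it retains as much of the CCT as any test that is valid under rotation invariance and gives the same protection.

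The optimality is relative to that class. We do not claim finite-sample validity under long-range Gaussian dependence. There the CCT can exceed its level (Ota, 2026), and our rejection region contains a CCT region. The threshold of Vovk and Wang (2020) remains valid in that case. Finding the optimal trade-off over Gaussian copulas is left open.

## Supplementary Material: Technical Proofs

Throughout, $U$ is uniform on $(0,1)$ and $|\cdot|$ denotes the Lebesgue measure of a set.

### A.1 Proof of Proposition 2.1

Fix $\gamma\in(0,c)$ and let $p_i=\langle U-(i-1)\gamma/K\rangle$, which satisfies Assumption 1. Suppose $U=u\in(0,\gamma)$ and put $n=\lceil uK/\gamma\rceil$. Then $p_n,p_{n-1},\ldots,p_1$ are at most $\gamma/K,2\gamma/K,\ldots,n\gamma/K$, respectively.

All terms of $T_{\rm PCCT}$ are positive, and $\cot(\pi p/2)\ge2/(\pi p)-1$. Therefore
$$
T_{\rm PCCT}\ge\frac2{\pi\gamma}\sum_{k=1}^n\frac1k-1\ge\frac2{\pi\gamma}\log\frac{uK}{\gamma}-1 .
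$$
Since $M_{\rm ptan}\le2/(\pi T_{\rm PCCT})$ and $\gamma<c$, we have $M_{\rm ptan}\le c/\log K$ for all large $K$. By Fatou's lemma the lower limit is at least $\gamma$. Let $\gamma\uparrow c$. ∎

### A.2 Proof of Proposition 2.2

The region $R$ contains no point of $(\alpha,1)^K$. Otherwise it would contain all such points and, by monotonicity, all of $(0,1)^K$.

For $1\le k\le K$, consider vectors with $k$ coordinates equal to $x$ and the others in $(\alpha,1)$. Let $r_k$ be the supremum of the $x$ for which they lie in $R$, with $\sup\emptyset=0$. Then $r_k\le\alpha$. Put $r_0=0$.

Split the coordinates into three possibly empty groups of sizes $j$, $k$ and $K-j-k$. Give the groups the values $U$, $\langle U+1/3\rangle$ and $\langle U+2/3\rangle$. Assumption 1 holds, and at most one of the three values is at most $\alpha$. Exactness gives
$$
r_j+r_k+r_{K-j-k}=\alpha .
$$
Comparing $(j,k)$ with $(j+k,0)$ yields $r_{j+k}=r_j+r_k$. Also $r_K=\alpha$, so $r_k=k\alpha/K$.

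By symmetry and monotonicity, $R$ contains every point with $p_{(k)}<k\alpha/K$ for some $k$. Thus $R\supset\{M_{\rm S}<\alpha\}$. Both sets have Lebesgue measure $\alpha$, by hypothesis and by Theorem 3.1. ∎

### A.3 Proof of Lemma 3.1

Put $W_0=0$. Let $Q_0$ be the left-continuous quantile function of $\sum_iw_i\delta_{p_i}$, so that $Q_0(v)=p_{(i)}$ on $(W_{i-1},W_i]$. Define
$$
Q_s(v)=\min_{v\le v'\le1}\{Q_0(v')-s(v'-v)\}.
$$
By (3.1), $Q_s(v)=q_i-s(W_i-v)$ on $(W_{i-1},W_i]$. Hence
$$
T_s=\int_0^1\cot\{\pi Q_s(v)\}\,dv,\tag{A.1}
$$
where $\cot(\pi y)$ is read as $+\infty$ for $y\le0$. This also holds when $M_{\rm S}=s$, because then $Q_s(v)=sv$ near zero and the integral diverges.

The function $Q_s$ depends only on $Q_0$ and $s$. It is nondecreasing in $Q_0$, hence in each $p_i$, and nonincreasing in $s$. This proves the first two claims.

For each of the finitely many orderings of the $p_i$, the $q_i$ are continuous in $(s,p)$. So (A.1) is continuous wherever $q_1-sw_{(1)}>0$, which includes $s=0$. As $q_1-sw_{(1)}\downarrow0$, the first term of (3.2) tends to $+\infty$ and the others stay bounded below. ∎

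We record a property of the sweep for later use. Cut the indices $1,\ldots,K$ into consecutive *runs*, ending a run at each $j$ with $q_j=p_{(j)}$. Within a run, consecutive intervals touch. A run $B$ with last index $j$ and total weight $w_B$ therefore covers exactly $[p_{(j)}-sw_B,p_{(j)}]$. In particular,
$$
[q_i-sw_{(i)},\,p_{(i)}]\subset E_s\quad\text{for every }i.\tag{A.2}
$$

### A.4 Proof of Theorem 3.1

By Assumption 1, $p$ has the same law as $(\langle p_i-U\rangle)_{i\le K}$ with $U$ independent of $p$. Conditioning on $p$, it suffices to treat $p_i=\langle a_i-U\rangle$ for fixed $a_1,\ldots,a_K$.

*Step 1: a periodic sweep.* List the points $a_i+n$, $n\in\mathbb Z$, as a nondecreasing sequence $(b_i)_{i\in\mathbb Z}$ with $b_{i+K}=b_i+1$. Let $\tilde w_i=\tilde w_{i+K}$ be their weights. Define
$$
\tilde q_i=\min_{j\ge i}\{b_j-s(\tilde w_{i+1}+\cdots+\tilde w_j)\}.
$$
Replacing $j$ by $j+K$ increases the expression by $1-s>0$, so the minimum is attained at some $j<i+K$. We have
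$$
\tilde q_{i+K}=\tilde q_i+1,\qquad \tilde q_i=\min\{b_i,\ \tilde q_{i+1}-s\tilde w_{i+1}\}.
$$
The intervals $J_i=[\tilde q_i-s\tilde w_i,\tilde q_i]$ have disjoint interiors. Their union $E$ is periodic, with length $s$ per period. Any minimizing $j$ above satisfies $\tilde q_j=b_j$, so all runs end. As in (A.2), $[\tilde q_i-s\tilde w_i,b_i]\subset E$.

*Step 2: reduction to the fixed set $E$.* Let $U=u$, where $u$ is not one of the $b_i$. Shift the labels so that $b_0<u<b_1$. Then $p_{(i)}=b_i-u$ for $1\le i\le K$, and
$$
\tilde q_1-s\tilde w_1=u+\min_{1\le j\le K}(p_{(j)}-sW_j).
$$

If $M_{\rm S}\le s$, then $u\in[\tilde q_1-s\tilde w_1,b_1]\subset E$.

If $M_{\rm S}>s$, then $\tilde q_0\le b_0<u<\tilde q_1-s\tilde w_1$, so $u\notin E$. In this case $\tilde q_{K+1}-s\tilde w_{K+1}>u+1>b_K$, so $\tilde q_K=b_K$. The recursion then gives $q_i=\tilde q_i-u$ for $1\le i\le K$.

Thus $T_s=+\infty$ exactly when $u\in E$, which has probability $s$. For $u\notin E$,
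$$
T_s=\frac1s\int_{E\cap(u,u+1)}\cot\{\pi(y-u)\}\,dy.\tag{A.3}
$$

*Step 3: the distribution outside $E$.* Let $[l_j,r_j]$, $j=1,\ldots,n$, be the components of $E$ in one period, with $l_1<r_1<\cdots<l_n<r_n<l_1+1$. Put $r_0=r_n-1$. By (A.3) and periodicity,
$$
e^{\pi sT_s}=\Pi(u):=\prod_{j=1}^n\frac{\sin\{\pi(r_j-u)\}}{\sin\{\pi(l_j-u)\}},\qquad u\notin E .
$$
Let $\tau=\sin(\pi\alpha)/\sin\{\pi(\alpha-s)\}$. On each gap $(r_{j-1},l_j)$, the function $\Pi$ is continuous and has limits $0$ at the left end and $+\infty$ at the right end. So each gap contains a solution $u_j$ of $\Pi(u)=\tau$.

Write $z=e^{2\pi{\rm i}u}$. Since
$$
\frac{\sin\{\pi(r-u)\}}{\sin\{\pi(l-u)\}}=e^{-\pi{\rm i}(r-l)}\,\frac{z-e^{2\pi{\rm i}r}}{z-e^{2\pi{\rm i}l}}
$$
and $\sum_j(r_j-l_j)=s$, the equation $\Pi(u)=\tau$ becomes
$$
e^{-\pi{\rm i}s}\prod_{j=1}^n(z-e^{2\pi{\rm i}r_j})-\tau\prod_{j=1}^n(z-e^{2\pi{\rm i}l_j})=0.\tag{A.4}
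$$
This polynomial has degree $n$, because $e^{-\pi{\rm i}s}$ is not real. Its roots are therefore exactly the $e^{2\pi{\rm i}u_j}$, and each gap contains just one solution.

It follows that, within one period, the test rejects on $\bigcup_j[u_j,r_j]$. Its size is $m=\sum_j(r_j-u_j)\in(0,1)$. Taking the product of the roots of (A.4) gives
$$
e^{-2\pi{\rm i}m}=\frac{e^{-\pi{\rm i}s}-\tau e^{-2\pi{\rm i}s}}{e^{-\pi{\rm i}s}-\tau}.
$$
Hence $m$ depends only on $s$ and $\tau$, and we may compute it with $K=1$. In that case $T_s=+\infty$ for $p_1\le s$, and $T_s=t(s,p_1)$ for $p_1>s$. Since $t(s,\cdot)$ is strictly decreasing, the test rejects exactly when $p_1\le\alpha$. So $m=\alpha$. ∎

### A.5 Proof of Theorem 3.2

The function
$$
\alpha\mapsto t(\lambda\alpha,\alpha)=\int_0^1\cot\{\pi\alpha(1-\lambda v)\}\,dv
$$
is continuous and strictly decreasing on $(0,1)$, with limits $+\infty$ and $-\infty$. By Lemma 3.1, $\alpha\mapsto T_{\lambda\alpha}$ is continuous, nondecreasing, finite for small $\alpha$, and at least $T_0$. So the two functions cross exactly once. This gives existence, uniqueness and the stated equivalence.

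The sets $\{P_\lambda<\alpha\}$ and $\{P_\lambda>\alpha\}$ are given by strict inequalities between $T_{\lambda\alpha}$ and $t(\lambda\alpha,\alpha)$, so they are open. Hence $P_\lambda$ is continuous. Monotonicity follows from Lemma 3.1, and uniformity from Theorem 3.1.

As $\lambda\to0$, we have $T_{\lambda\alpha}\to T_{\rm CCT}$ and $t(\lambda\alpha,\alpha)\to\cot(\pi\alpha)$ for each $\alpha$. Thus $P_\lambda\to M_{\tan}$.

Now let $\lambda\to1$. If $\alpha>M_{\rm S}$, then eventually $T_{\lambda\alpha}=+\infty$. If $\alpha<M_{\rm S}$, then $T_{\lambda\alpha}\le T_\alpha<\infty$, while $t(\lambda\alpha,\alpha)\to+\infty$. Thus $P_\lambda\to M_{\rm S}$. ∎

### A.6 Proof of Theorem 4.1

Let $\psi(x)=\cot(\pi/x)$ for $x>1$. With $\theta=\pi/x$, we have $\psi'(x)=\pi^{-1}(\theta/\sin\theta)^2$. So $\psi$ is strictly increasing and concave.

Fix $\alpha\in(0,1)$, and put $s=\lambda\alpha$ and $I=[\alpha-s,\alpha]$. Then
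$$
\int_I\frac{dy}y=-\log(1-\lambda)=\frac{s}{\kappa(\lambda)\alpha}.
$$

*Upper bound.* If $M_{\rm S}\le\lambda\alpha$, then $T_s=+\infty$ and $P_\lambda\le\alpha$. Next, Jensen's inequality gives
$$
t(s,\alpha)=\frac1s\int_I\psi(1/y)\,dy\le\psi\Big\{\frac1{\kappa(\lambda)\alpha}\Big\}=\cot\{\pi\kappa(\lambda)\alpha\}.
$$
If $M_{\tan}\le\kappa(\lambda)\alpha$, it follows that $T_s\ge T_0\ge t(s,\alpha)$, and again $P_\lambda\le\alpha$. Since $\alpha$ is arbitrary and $P_\lambda<1$, the upper bound follows. Finally, $\kappa(1-1/e)=1-1/e$.

*Lower bound.* Suppose $M_{-1}>\alpha$. Since $W_j/p_{(j)}\le\sum_iw_i/p_i$ for every $j$, we have $M_{\rm S}\ge M_{-1}>s$. So $E_s\subset(0,1)$.

For a run $B$ with last index $j$, put $x_B=sw_B/p_{(j)}$. Then $x_B\le s\sum_{i\in B}w_{(i)}/p_{(i)}$, so $\sum_Bx_B\le s/M_{-1}<\lambda$. Therefore
$$
\int_{E_s}\frac{dy}y=-\sum_B\log(1-x_B)\le-\log\Big(1-\sum_Bx_B\Big)<\int_I\frac{dy}y.\tag{A.5}
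$$

Let $\ell$ be the affine function that agrees with $\psi$ at $1/\alpha$ and $1/(\alpha-s)$. By concavity, $(\psi-\ell)(1/y)$ is nonnegative on $I$ and nonpositive on $(0,1)\setminus I$. Hence
$$
\int_{E_s}(\psi-\ell)(1/y)\,dy\le\int_I(\psi-\ell)(1/y)\,dy .
$$
The slope of $\ell$ is positive and $|E_s|=|I|$, so (A.5) gives $\int_{E_s}\ell(1/y)\,dy<\int_I\ell(1/y)\,dy$. Adding the two inequalities yields $T_s<t(s,\alpha)$, that is, $P_\lambda>\alpha$. ∎

### A.7 Proof of Theorem 4.2

(i) This follows from the definition of $T_s$ and the inequality $T_s\ge T_0$.

(ii) We have $t(s,\alpha)>\cot(\pi c)$. By continuity, there is $\alpha'\in(\alpha,1)$ with $t(s,\alpha')>\cot(\pi c)$. Let $p_i=\langle U-(i-1)s/K\rangle$, which satisfies Assumption 1.

If $U<s$, one of the $p_i$ is below $s/K$, so $Kp_{(1)}\le s$. If $s<U\le\alpha'$, then
$$
T_{\rm CCT}\ge\frac1K\sum_{i=1}^K\cot\Big[\pi\Big\{\alpha'-\frac{(i-1)s}K\Big\}\Big].
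$$
The right side is a Riemann sum that converges to $t(s,\alpha')$. For large $K$ it exceeds $\cot(\pi c)$, so $M_{\tan}\le c$. The test thus rejects with probability at least $\alpha'>\alpha$.

(iii) By (3.3), $\pi\alpha\,t(\lambda\alpha,\alpha)\to1/\kappa(\lambda)$ as $\alpha\to0$. Hence $c(\lambda\alpha,\alpha)/\alpha\to\kappa(\lambda)$. If $\kappa>\kappa(\lambda)$, choose $\alpha$ so small that $c(\lambda\alpha,\alpha)<\kappa\alpha<1$. Rejecting when the combined $p$-value is at most $\alpha$ then contradicts (ii).

For the last claim, take $\kappa=\lambda$. The inequality $\lambda\le\kappa(\lambda)$ is equivalent to $\lambda\le1-1/e$. ∎

### A.8 Proof of Theorem 4.3 (i)

Fix $L>2$. By Assumption 2, outside an event of probability $o(\alpha)$, at most one index $i$ has $d(p_i)\le L\alpha$. We work outside that event.

If $P_\lambda\le\alpha$, Theorem 4.1 gives $\sum_jw_j/p_j\ge1/\alpha$. So some $p_i\le\alpha$, and the other terms sum to at most $1/(L\alpha)$. Hence $p_i\le w_i\alpha/(1-1/L)$. Summing over $i$ and letting $L\to\infty$ gives $\limsup{\rm pr}(P_\lambda\le\alpha)/\alpha\le1$.

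Conversely, fix $\epsilon\in(0,1-\lambda)$ and put $s=\lambda\alpha$. Suppose $p_i\le(1-\epsilon)w_i\alpha$ for some $i$. We show that the test rejects, and by monotonicity we may assume equality.

The other intervals lie in $((L-1)\alpha,1-L\alpha)$. They do not push the interval of $p_i$, and $\cot(\pi y)\ge-1/(\pi L\alpha)$ on them. Thus
$$
\pi sT_s\ge\log\frac{1-\epsilon}{1-\epsilon-\lambda}-\frac\lambda L+o(1),\qquad \pi s\,t(s,\alpha)=\log\frac1{1-\lambda}+o(1).
$$
For large $L$, the test therefore rejects when $\alpha$ is small. The event considered has probability $(1-\epsilon)\alpha-o(\alpha)$. Let $\epsilon\to0$. ∎

### A.9 Proof of Theorem 4.3 (ii)

Fix $s=\lambda\alpha$. We show that $T_s$ is asymptotically determined by the extreme $p$-values, and that these behave as they do under independence. Constants $C,C_1,C_2$ depend only on $s$ and $\Lambda$.

Let $x_i=Kp_i$, and let $N$ be the counting measure of these points. Put
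$$
d_K(x)=\min(x,K-x),\qquad g_K(x)=K^{-1}\cot(\pi x/K).
$$
Then $|g_K|\le1/d_K$ and $|g_K'|\le1/d_K^2$ on $(0,K)$. Assumption 3 implies, for every square-integrable $f$,
$$
\operatorname{var}\sum_{i=1}^Kf(p_i)\le(1+2\Lambda)K\operatorname{var}f(U).\tag{A.6}
$$

*Step 1: a representation.* Let $E=KE_s$ and $D(x)=sN(x,\infty)-|E\cap(x,\infty)|$. The function $D$ is right-continuous. It is nonnegative, because each interval lies to the left of its own point. By (A.2), it vanishes outside $E$. For $y\ge x$,
$$
D(x)=D(y)+sN(x,y]-|E\cap(x,y]|\ge sN(x,y]-(y-x).
$$
Equality holds at $y=\inf\{y'\ge x:y'\notin E\}$. Hence
$$
D(x)=\sup_{y\ge x}\{sN(x,y]-(y-x)\}.\tag{A.7}
$$
Integration by parts in (3.2) gives
$$
T_s=\sum_{i=1}^Kg_K(x_i)+\frac1s\int_0^K|g_K'(x)|D(x)\,dx.\tag{A.8}
$$
If $M_{\rm S}\le s$, then (A.7) gives $D(x)\ge x$ near zero, so both sides of (A.8) are $+\infty$.

*Step 2: localization.* Let $m$ be a large integer, $L=m^8$ and $K>4L$. Put $\Delta(y)=N(0,y]-y$. It has mean zero and, by (A.6), variance at most $(1+2\Lambda)d_K(y)$.

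Apply Chebyshev's inequality at the points $y=n^4$ and $y=K-n^4$, for $n\ge m$ and $n^4\le K/2$. Outside an event of probability at most $C/m$, we have $|\Delta(y)|\le n^3$ at all of these points. Consecutive points are $O(n^3)$ apart, the outermost are $m^4$ from the endpoints, and $N(0,y]$ is monotone. Therefore, outside the same event,
$$
|\Delta(y)|\le Ce(y)\quad(0\le y\le K),\qquad\text{where } e(y)=\max\{d_K(y),L\}^{3/4}.
$$
Since $e(y)\le e(x)+|y-x|^{3/4}$, for $0\le x\le y\le K$ we obtain
$$
sN(x,y]-(y-x)=s\{\Delta(y)-\Delta(x)\}-(1-s)(y-x)\le C_1e(x)-\tfrac12(1-s)(y-x).
$$
So $D(x)\le C_1e(x)$, and only $y\le x+C_2e(x)$ matters in (A.7).

Let $D^L(x)$ be the supremum in (A.7) restricted to $y\le x+L$. For large $m$, we get $D(x)=D^L(x)$ whenever $d_K(x)\le L$. Define
$$
T^{(L)}=\sum_{d_K(x_i)\le L}g_K(x_i)+\frac1s\int_{d_K(x)\le L}|g_K'(x)|D^L(x)\,dx .
$$
Outside the exceptional event, (A.8) gives $T_s=T^{(L)}+R_1+R_2$, where
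$$
R_1=\sum_{d_K(x_i)>L}g_K(x_i),\qquad 0\le R_2\le C\int_L^\infty x^{-5/4}\,dx .
$$
The term $R_1$ has mean zero by symmetry, and variance at most $C/L$ by (A.6). Consequently,
$$
\lim_{m\to\infty}\limsup_{K\to\infty}\mathbb E\,|\arctan T_s-\arctan T^{(L)}|=0.\tag{A.9}
$$

*Step 3: Poisson limit.* Put $\tilde x_i=x_i$ if $p_i\le1/2$, and $\tilde x_i=x_i-K$ otherwise. Let $f\ge0$ be continuous with support in $[-A,A]$. Write $\zeta_i=e^{-f(\tilde x_i)}$ and $\eta_i=1-\zeta_i$. Using $1-\prod_{j>i}\zeta_j=\sum_{j>i}\eta_j\prod_{k>j}\zeta_k$ and telescoping,
$$
\Big|\mathbb E\prod_{i=1}^K\zeta_i-(\mathbb E\zeta_1)^K\Big|\le\sum_{i<j}\Big|\operatorname{cov}\Big(\eta_i,\ \eta_j\prod_{k>j}\zeta_k\Big)\Big|.
$$
Here $0\le\eta_i\le1\{d(p_i)\le A/K\}$. By Assumption 3, each term is at most $2A\rho(j-i)/K$. By Assumption 2 and stationarity, it is $o(1/K)$ for each fixed lag $j-i$, uniformly in $i$. Dominated convergence over the lags shows that the sum tends to zero.

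Also $(\mathbb E\zeta_1)^K\to\exp\{-\int(1-e^{-f})\}$. Hence the points $\tilde x_i$ converge in law to a unit-rate Poisson process on $\mathbb R$.

*Step 4: identification of the limit.* The statistic $T^{(L)}$ depends only on the $\tilde x_i$ in $[-2L,2L]$. In these coordinates, $g_K\to1/(\pi x)$ and $|g_K'|\to1/(\pi x^2)$, locally uniformly away from zero.

Almost surely, the Poisson process has no point at $0$, $\pm L$ or $\pm2L$, and for every $j$ its $j$th positive point differs from $js$. Near such a configuration there are two cases. Either $T^{(L)}=+\infty$ throughout, or $D^L$ vanishes on a fixed neighbourhood of zero. In the second case, $D^L$ is bounded and converges almost everywhere as the points converge.

By the extended continuous mapping theorem, $T^{(L)}$ converges in law on $(-\infty,+\infty]$. Its limit is the same for every sequence satisfying Assumptions 2 and 3, including an independent one.

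By (A.9), the law of $\arctan T_s$ under our sequence and its law under independence are therefore at bounded-Lipschitz distance tending to zero. By Theorem 3.1, the latter law does not depend on $K$ and has no atom except at $\pi/2$. Hence ${\rm pr}\{T_s\ge t(s,\alpha)\}\to\alpha$. ∎
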